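\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CAT}{\mathrm{CAT}}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
\LARGE
{\sf A Birkhoff--James Theorem for Projections\\ \medskip
in Uniformly Convex Geodesic Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a uniformly convex geodesic space which is nowhere infinitesimally
planar, metric projections are Fej\'er monotone if and only if the first
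variation of the distance is symmetric, as it is in a Riemannian manifold.
No smoothness, local compactness, curvature bound or extension of geodesics
is assumed. When these conditions hold, $\kappa\ge0$ and the diameter is
less than $\pi/(2\sqrt\kappa)$, the space is $\CAT(\kappa)$ exactly when the
projection onto each segment $C$ stretches by at most
$1/\cos(\sqrt\kappa\,d(x,C))$ at each point $x$. We also show that nowhere
planar Busemann spaces with nonexpansive projections are $\CAT(0)$.
\end{abstract}

\section{Introduction}

The method of alternating projections looks for a common point of two
convex sets by applying their metric projections in turn. Its classical
convergence theory is due to von Neumann and Bregman, and it was carried
over to $\CAT(0)$ spaces by Ba\v{c}\'ak, Searston and Sims \cite{BSS}.
Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} studied compositions of
firmly nonexpansive maps in the larger class of $p$-uniformly convex
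spaces. Choi, Ji and Lim \cite{CJL} then proved convergence in
$\CAT(\kappa)$ spaces of small diameter, where projections can increase
distances. Their argument rests on uniform convexity and on the inequality
\begin{equation}\label{eq:F}
d(P_Cx,z)\le d(x,z),\qquad z\in C,
\end{equation}
which makes the iterates Fej\'er monotone. This raises the question of how
far the argument reaches: which uniformly convex spaces satisfy
\eqref{eq:F}?

For normed spaces the answer is classical. Inequality \eqref{eq:F} makes
orthogonality symmetric, and by the theorem of Birkhoff \cite{Bir} and James
\cite{Jam} this forces an inner product in dimension at least three. In
dimension two there are exceptions, the Radon planes. The corresponding
result for nonexpansive projections goes back to Kakutani \cite{Kak} and
Phelps \cite{Phe}.

For geodesic spaces, symmetric orthogonality was used as an axiom by Kuwae
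\cite{Kuw} in his work on Jensen's inequality. Ohta and P\'alfia \cite{OP}
isolated a stronger axiom, \emph{commutativity}, as the Riemannian
feature behind the contraction of gradient flows. It says that the rate at
which one approaches $z$ when leaving $x$ towards $y$ equals the rate at
which one approaches $y$ when leaving $x$ towards $z$. Inequality
\eqref{eq:F} says only that if one rate is positive, then so is the other.

The work closest to ours is that of Kell \cite{Kel}. He extended the
Birkhoff--James theorem to smooth Finsler manifolds. For a general space
$M$ he related commutativity to the validity of \eqref{eq:F} in
$M\times\R$, and he remarked that Kuwae's proof seems to need this stronger
condition. He also proved that a complete uniformly convex Busemann space
$M$ is $\CAT(0)$ if $M\times\R$ satisfies \eqref{eq:F}. Ba\v{c}\'ak
\cite[Problem 2.2]{Bac} asked under which conditions a Busemann space with
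nonexpansive projections is $\CAT(0)$, recalling that dimension at least
three suffices in the linear case.

Our aim is to prove the Birkhoff--James theorem for uniformly convex
geodesic spaces, a class containing all $p$-uniformly convex spaces. The
dimension condition becomes the requirement that the space be \emph{nowhere
planar}: there is a countable set such that at no point do all geodesics
towards this set start out like rays in a normed plane. Under this
condition, \eqref{eq:F} implies commutativity. It then passes to products
and, in complete spaces, gives Jensen's inequality. For spaces of this kind
we also show that the failure of nonexpansiveness met in \cite{CJL} is an
exact measure of curvature: for $\kappa\ge0$ and diameter less than
$\pi/(2\sqrt\kappa)$, the $\CAT(\kappa)$ condition is equivalent to a bound
on the stretching of projections.

The difficulty is that no differentiable structure is given. Kirchheim's
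theorem \cite{Kir} provides normed tangent planes at almost all points of a
ruled surface, but the information we need lies on its boundary, which has
measure zero. A priori the boundary could be a shortcut, shorter by a fixed
factor than the neighbouring curves of the surface. The key step is a flat
half-plane theorem which excludes this.

Section 2 collects definitions and tools. In Section 3 we prove the flat
half-plane theorem (Proposition \ref{prop:half}) and the main result
(Theorem \ref{thm:main}). In Section 4 we characterize $\CAT(\kappa)$ spaces
(Theorem \ref{thm:cat}), using alternating projections in the proof, and we
show that being nowhere planar is a sufficient condition in Ba\v{c}\'ak's
problem (Theorem \ref{thm:busemann}).

\section{Preliminary}

\subsection{Uniformly convex spaces}

We follow \cite{BH} for geodesic and $\CAT(\kappa)$ spaces. Completeness is
assumed only where stated. A geodesic space $(M,d)$ is called
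\emph{uniformly convex} if the following two conditions hold.
\begin{itemize}
\item[\textbf{(U1)}] There is $p\ge1$ such that $d(z,\cdot)^p$ is convex
along geodesics for all $z\in M$.
\item[\textbf{(U2)}] For each $\epsilon>0$ there is $\delta>0$ such that
$d(z,x),d(z,y)\le R$ and $d(x,y)\ge\epsilon R$ imply $d(z,m)\le(1-\delta)R$
for every midpoint $m$ of $x$ and $y$.
\end{itemize}
Examples are uniformly convex Banach spaces and \emph{$p$-uniformly convex}
spaces, that is, spaces in which, for some $c>0$,
\[
d(z,x_t)^p\le(1-t)d(z,x_0)^p+t\,d(z,x_1)^p-\tfrac c2\,t(1-t)d(x_0,x_1)^p
\]
along every geodesic $(x_t)_{0\le t\le1}$. The latter include $\CAT(0)$
spaces and $\CAT(\kappa)$ spaces of diameter less than $D_\kappa/2$, where
$D_\kappa=\pi/\sqrt\kappa$ \cite{Oht}.

In a uniformly convex space balls are convex. By (U2), geodesics are unique,
and so are nearest points in convex sets. We write $[x,y]$ for the segment
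from $x$ to $y$, $\gamma_{x,y}$ for its \emph{unit speed} parametrization,
and $P_Cx$ for the nearest point to $x$ in $C$.

We say that $M$ has the \emph{Fej\'er property} if \eqref{eq:F} holds for
every segment $C$ and every $x\in M$. By considering $[P_Cx,z]$, one then
gets \eqref{eq:F} for every convex set $C$ for which $P_Cx$ exists.

\begin{remark}
The Fej\'er property implies that $P_Cx$ is the point of $[P_Cx,x]$ nearest
to $z\in C$. In a $p$-uniformly convex space it is therefore equivalent to
\[
d(z,P_Cx)^p+\tfrac c2\,d(x,P_Cx)^p\le d(x,z)^p .
\]
For $p=2$ this is the projection inequality on which \cite{CJL} is based.
\end{remark}

For $y,z\ne x$ we put
\begin{equation}\label{eq:c}
\begin{split}
c_x(y,z)&=\lim_{t\downarrow0}\frac{d(x,z)-d(\gamma_{x,y}(t),z)}{t}\\
&=\sup_{0<t<d(x,y)}
\frac{d(x,z)^p-d(\gamma_{x,y}(t),z)^p}{p\,t\,d(x,z)^{p-1}} .
\end{split}
\end{equation}
The limit exists and equals the supremum by (U1). Following \cite{OP}, we
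call $M$ \emph{commutative} if $c_x(y,z)=c_x(z,y)$ for all $y,z\neq x$. In
a Riemannian manifold both sides are the cosine of the angle at $x$. Since
$c_x(y,z)\le0$ if and only if $P_{[x,y]}z=x$, a commutative space has the
Fej\'er property.

For $z\in M$ and $r\ge0$, the \emph{radial retraction} is
$R^z_r(x)=\gamma_{z,x}(\min\{r,d(z,x)\})$. It is the metric projection onto
the closed ball of radius $r$ about $z$. The midpoint argument below is
similar to one in \cite[Theorem 18]{Kel}.

\begin{lemma}\label{lem:radial}
In a uniformly convex space with the Fej\'er property, all radial
retractions are nonexpansive.
\end{lemma}
\begin{proof}
Let $d(z,y)\le d(z,x)$. If $d(z,y)\le r$, apply \eqref{eq:F}. Otherwise
\eqref{eq:F} allows us to replace $x$ by $R^z_{d(z,y)}(x)$, and it suffices
to show that $g(s)=d(\gamma_{z,x}(s),\gamma_{z,y}(s))$ is nondecreasing.

If $g(s)=0$, then $g=0$ on $[0,s]$. If $g(s)>0$, the midpoint $m$ of
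$\gamma_{z,x}(s)$ and $\gamma_{z,y}(s)$ has $d(z,m)<s$. For
$d(z,m)\le s'\le s$, \eqref{eq:F} gives
\[
g(s')\le d(\gamma_{z,x}(s'),m)+d(m,\gamma_{z,y}(s'))\le g(s).
\]
Thus $g\le g(s)$ on a left neighbourhood of each $s>0$. Being continuous,
$g$ is nondecreasing.
\end{proof}

In particular, the point dividing $[x,y]$ in a given ratio is a
$2$-Lipschitz function of each endpoint.

\subsection{Tangent spaces and metric differentials}

Fix a nonprincipal ultrafilter. A \emph{tangent space} of $M$ at $o$ is the
ultralimit of $(M,d/\epsilon_n,o)$ for some sequence of positive numbers
$\epsilon_n\to0$. Its points are written as sequences $(x_n)$. A distance
formula which holds for every choice of $(\epsilon_n)$ holds as an ordinary
limit as $\epsilon\downarrow0$.

\begin{lemma}[cf.\ {\cite[Lemmas 20 and 21]{Kel}}]\label{lem:ultra}
If $M$ is uniformly convex and has the Fej\'er property, then the same is
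true of its tangent spaces, and their geodesics are limits of geodesics of
$M$.
\end{lemma}
\begin{proof}
Limits of geodesics satisfy (U1), and they satisfy (U2) with
$\delta(\epsilon/2)$ in place of $\delta(\epsilon)$. If $x,y$ had two
midpoints, the midpoint of a limit geodesic joining these would be at
distance less than $d(x,y)/2$ from both $x$ and $y$. Hence geodesics are
unique. A limit of nearest points on segments is a nearest point on the
limit segment, so \eqref{eq:F} passes to the limit.
\end{proof}

A seminorm is \emph{Euclidean} if its square is a quadratic form. On $\R^2$,
every seminorm which is not a norm is Euclidean. For a norm $N$, write
$x\perp y$ if $N(x+ty)\ge N(x)$ for all $t\in\R$.

\begin{proposition}\label{prop:linear}
Let $N$ be a norm on $\R^k$.
\begin{itemize}
\item[\rm(i)] Let $k\ge3$. If $\perp$ is symmetric {\rm\cite{Bir,Jam}}, or if
the radial retraction onto the unit ball is nonexpansive {\rm\cite{FK}},
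then $N$ is Euclidean.
\item[\rm(ii)] Let $k=2$. Then $\perp$ is symmetric if and only if $N$ is
proportional to $N^a(v)=\max\{\det(v,w):N(w)\le1\}$ {\rm\cite{MS}}. In this
case $(\R^2,N)$ is called a \emph{Radon plane}.
\end{itemize}
\end{proposition}

Let $|\cdot|$ be the standard norm. We shall meet seminorms on $\R^2$ with
\begin{equation}\label{eq:axes}
N\le|\cdot|,\qquad N(e_1)=N(e_2)=1 .
\end{equation}
A functional supporting such an $N$ at $e_i$ must be the $i$th coordinate.
Hence $N(v)\ge|v_i|$, and $N$ is a norm.

\begin{lemma}\label{lem:norm}
Suppose that a normed space $(\R^k,N)$ embeds isometrically in a uniformly
convex space with the Fej\'er property. Then its image is convex and $\perp$
is symmetric. If $k=3$, then $N$ is Euclidean. If $k=2$ and \eqref{eq:axes}
holds, then $N=|\cdot|$.
\end{lemma}
\begin{proof}
The image is convex because geodesics are unique. If $x\perp y$, then
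$P_{[-y,y]}(sx)=0$ for all $s\in\R$, so $N(y)\le N(y-sx)$ by \eqref{eq:F}.
Thus $\perp$ is symmetric and Proposition \ref{prop:linear} applies. Under
\eqref{eq:axes} we have $N^a(e_1)=1$ and $N^a\ge|\cdot|$, so
$N=N^a\ge|\cdot|$.
\end{proof}

\begin{proposition}[\cite{Kir}]\label{prop:kir}
Let $F$ be a Lipschitz map from an open subset of $\R^k$ to a metric space.
For almost every $w$ there is a seminorm $\md F(w)$, the \emph{metric
differential}, such that
\[
d(F(w+v),F(w+v'))=\md F(w)(v-v')+o(|v|+|v'|).
\]
\end{proposition}

If $\md F(w)$ is a norm, then $v\mapsto(F(w+\epsilon_nv))$ embeds the
corresponding normed space isometrically in a tangent space at $F(w)$.
Adapting the terminology of Lytchak and Wenger \cite{LW}, we say that $M$
has \emph{property} (ET) if every Lipschitz map from an open subset of
$\R^2$ to $M$ has a Euclidean metric differential almost everywhere.

Let $M$ be uniquely geodesic. A set $D\subseteq M$ is \emph{planar at} $o$
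if there are a norm $N$ on $\R^2$ and unit vectors $v_z$,
$z\in D\setminus\{o\}$, such that
\[
\lim_{\epsilon\downarrow0}
\frac{d(\gamma_{o,y}(\epsilon s),\gamma_{o,z}(\epsilon t))}{\epsilon}
=N(sv_y-tv_z),\qquad y,z\in D\setminus\{o\},\quad s,t\ge0 .
\]
We call $M$ \emph{nowhere planar} if it has a countable subset which is
planar at no point. For a convex subset of a strictly convex normed space
this means exactly that the dimension is at least three: take $D$ dense in
a tetrahedron.

\section{Fej\'er Monotone Projections and Commutativity}

In this section $M$ is a uniformly convex space with the Fej\'er property.
By Lemma \ref{lem:ultra}, each result applies to the tangent spaces of $M$
as well.

\begin{proposition}\label{prop:half}
Let $m\in\R$ and $H=\{x\in\R^2:x_2\le mx_1\}$, with the Euclidean metric. If
$\varphi:H\to M$ is $1$-Lipschitz and is isometric on every horizontal and
every vertical segment, then $\varphi$ is an isometric embedding.
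\end{proposition}
\begin{proof}
After a reflection we may assume that $m\ge0$.

\emph{Step 1.} Fix $v\in\R^2$ with $v_1v_2\ne0$, and put
$f_i=\operatorname{sgn}(v_i)e_i$ and
\[
A_i(R)=\frac{R^p-|Rf_i-v|^p}{pR^{p-1}},\qquad i=1,2 .
\]
Then $A_i(R)\to|v_i|$ as $R\to\infty$. Let $R$ be so large that both
$A_i=A_i(R)$ are positive. We claim that
\begin{equation}\label{eq:step1}
\ell:=d(\varphi(x),\varphi(x+v))\ge\sqrt{A_1^2+A_2^2}
\end{equation}
whenever $x$, $x+v$, $x+Rf_1$ and $x+Rf_2$ lie in the interior of $H$.

By continuity we may assume that $\md\varphi(x)$ exists. It satisfies
\eqref{eq:axes}, so it equals $|\cdot|$ by Lemma \ref{lem:norm}. Thus a
tangent space $Y$ at $\varphi(x)$ contains a convex Euclidean plane $\Pi$,
which we identify with $\R^2$.

Put $q_i=\varphi(x+Rf_i)$, and let $b_i:Y\to\R$ be the limit of the functions
$(d(q_i,\cdot)-R)/\epsilon_n$. It is $1$-Lipschitz and has convex sublevel
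sets. Moreover $b_i(sf_i)=-s$ for all $s\in\R$. For a $1$-Lipschitz function
on a Euclidean plane this forces
\[
b_i(u)=-\langle u,f_i\rangle,\qquad u\in\Pi .
\]
We have $d(q_i,\varphi(x))=R$ and $d(q_i,\varphi(x+v))\le|Rf_i-v|<R$, so
$\ell>0$. Let $w=(\gamma_{\varphi(x),\varphi(x+v)}(\epsilon_n))\in Y$. Then
$d(w,0)=1$, and (U1) gives $b_i(w)\le-A_i/\ell$. The point $u=P_\Pi w$
satisfies $|u|\le1$ by \eqref{eq:F}.

Suppose that $\tau=A_i/\ell-\langle u,f_i\rangle>0$ for some $i$. Since $b_i$
is $1$-Lipschitz, $u+\tau f_i$ is the point nearest to $u$ in the convex set
$\{b_i\le-A_i/\ell\}$. This set contains $w$, so \eqref{eq:F} gives
$d(u+\tau f_i,w)\le d(u,w)$. This contradicts the uniqueness of $P_\Pi w$.
Hence $\langle u,f_i\rangle\ge A_i/\ell$ for $i=1,2$, and \eqref{eq:step1}
follows from $|u|\le1$.

\emph{Step 2.} If $v_1>0>v_2$, then $R$ may be arbitrarily large in
\eqref{eq:step1}. So $\varphi$ is isometric on every segment of negative
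slope, first in the interior of $H$ and then, by continuity, in $H$.

\emph{Step 3.} Let $x,y\in H$ and $v=y-x$ with $v_1,v_2>0$. Put
$\theta=(v_2,-v_1)/|v|$ and $z_T=(x+y)/2+T\theta$. For large $T$, Step 2
shows that $\varphi$ maps $[x,z_T]$ and $[y,z_T]$ onto geodesics of equal
length. Apply Lemma \ref{lem:radial} with centre $\varphi(z_T)$ and let
$T\to\infty$. We obtain
\[
d(\varphi(x+s\theta),\varphi(y+s\theta))\le d(\varphi(x),\varphi(y)),
\qquad s\ge0 .
\]
As $s\to\infty$, the distance from $x+s\theta$ to $\partial H$ tends to
infinity, so the left side tends to $|v|$ by \eqref{eq:step1}. Thus
$\varphi$ is also isometric on segments of positive slope.
\end{proof}

We next study cones near their base. Let $U\subseteq\R^k$ be open, where
$k\in\{1,2\}$, and let $F:U\to M\setminus\{z\}$ be Lipschitz. Put
\[
\rho(w)=d(z,F(w)),\qquad \Phi(w,r)=R^z_r(F(w)),
\]
and $\Omega=\{(w,r):w\in U,\ 0<r<\rho(w)\}$. By Lemma \ref{lem:radial},
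$\Phi$ is Lipschitz, and
\begin{equation}\label{eq:mono}
r\longmapsto d(\Phi(w,r),\Phi(w',r))\quad\text{is nondecreasing.}
\end{equation}
If $\rho$ is differentiable at $w$, we define a map from
$H_w=\{(v,s):s\le D\rho(w)v\}$ to a tangent space at $F(w)$ by
\[
\varphi(v,s)=\bigl(\Phi(w+\epsilon_nv,\rho(w)+\epsilon_ns)\bigr).
\]
For $v\in\R^k$ and $u\ge0$ we have
\begin{equation}\label{eq:bdry}
\varphi(v,D\rho(w)v)=(F(w+\epsilon_nv)),\qquad
\varphi(0,-u)=(\gamma_{F(w),z}(\epsilon_nu)).
\end{equation}

\begin{lemma}\label{lem:cone}
For almost every $w\in U$ there is a seminorm $J_w$ on $\R^k$, independent
of $(\epsilon_n)$, with the following properties.
\begin{itemize}
\item[\rm(i)] $|s-s'|\le d(\varphi(v,s),\varphi(v',s'))\le J_w(v-v')+|s-s'|$,
with equality on the right when $s=s'$.
\item[\rm(ii)] Suppose that $k=1$ and $M$ has property {\rm(ET)}, or that
$k=2$ and $J_w$ is a norm. Then $J_w$ is Euclidean and
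\[
d(\varphi(v,s),\varphi(v',s'))^2=J_w(v-v')^2+(s-s')^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i)\enspace For almost every $w$, the maps $\Phi(\cdot,r)$ with rational
$r\in(0,\rho(w))$ all have a metric differential at $w$. By \eqref{eq:mono}
these seminorms increase with $r$. Let $J_w$ be their supremum. Then
\eqref{eq:mono} gives $d(\varphi(v,s),\varphi(v',s))\ge J_w(v-v')$. The
lower bound $|s-s'|$ follows by comparing distances to $z$.

For the upper bounds we use the following observation.
\begin{itemize}
\item[$(*)$] Let $(N_w)$ be a bounded measurable family of seminorms on
$\R^{k+1}$ with $\md\Phi(w,r)\le N_w$ almost everywhere in $\Omega$. Then,
for almost every $w$, the map $\varphi$ is $1$-Lipschitz with respect to
$N_w$.
\end{itemize}
To see this, let $w$ be a point of differentiability of $\rho$ and a
Lebesgue point of the family, and let $\xi,\xi'$ be interior points of
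$H_w$. For small $\eta>0$ and then small $\epsilon>0$, the segments
$(w,\rho(w))+\epsilon[\xi+\zeta,\xi'+\zeta]$ with $|\zeta|<\eta$ lie in
$\Omega$. For almost every $\zeta$, the length of the image of this segment
under $\Phi$ is the integral of $\md\Phi$ along it. As $w$ is a Lebesgue
point, the average of these lengths over $\zeta$ is at most
$\epsilon N_w(\xi-\xi')+o(\epsilon)$. Hence
$d(\varphi(\xi),\varphi(\xi'))\le N_w(\xi-\xi')+2\eta\operatorname{Lip}\Phi$.
Letting $\eta\to0$ and using continuity proves $(*)$.

By \eqref{eq:mono}, $\md\Phi(w,r)(v,0)\le J_w(v)$ almost everywhere. So
$(*)$ applies to $N_w(v,s)=J_w(v)+|s|$, which completes the proof of (i).

(ii)\enspace A Euclidean seminorm with $N(v,s)\ge|s|=N(0,s)$ satisfies
$N(v,s)^2=N(v,0)^2+s^2$. Since $d(z,\Phi(w,r))=r$ on $\Omega$, in the first
case we get
\begin{equation}\label{eq:mdPhi}
\md\Phi(w,r)(v,s)\le E_w(v,s):=\sqrt{J_w(v)^2+s^2}
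\end{equation}
almost everywhere in $\Omega$. By $(*)$, $\varphi$ is $1$-Lipschitz with
respect to $E_w$.

In the second case we differentiate $\varphi$ itself. By (i), its metric
differential $N$ satisfies $N(v,0)=J_w(v)$ and $N(v,s)\ge|s|=N(0,s)$
wherever it exists. So $N$ is a norm on $\R^3$, and it is Euclidean by
Lemmas \ref{lem:ultra} and \ref{lem:norm}. Thus $J_w$ is Euclidean and
$\md\varphi=E_w$ almost everywhere. Again $\varphi$ is $1$-Lipschitz with
respect to $E_w$.

If $J_w(v-v')=0$, the formula in (ii) follows from (i). Otherwise apply
Proposition \ref{prop:half} to the half-plane in $H_w$ which lies over the
line through $v$ and $v'$.
\end{proof}

\begin{lemma}\label{lem:planar}
If $M$ does not have property {\rm(ET)}, then every countable set
$D\subseteq M$ is planar at some point $o$, with respect to a non-Euclidean
normed plane which embeds isometrically in the tangent spaces at $o$.
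\end{lemma}
\begin{proof}
Take a Lipschitz map $F:U\to M$, $U\subseteq\R^2$, whose metric differential
is a non-Euclidean norm on a set $A$ of positive measure. Each fibre of $F$
meets $A$ in a discrete set. We can therefore choose $w\in A$ such that
$o=F(w)\notin D$ and Lemma \ref{lem:cone} holds at $w$ for every centre
$z\in D$. Put $N=\md F(w)$.

Fix $z\in D$. If the corresponding $J_w$ were a norm, then Lemma
\ref{lem:cone}(ii) and \eqref{eq:bdry} would make $N$ Euclidean. So there is
$v_z$ with $N(v_z)=1$, $J_w(v_z)=0$ and $u:=-D\rho(w)v_z\ge0$. By Lemma
\ref{lem:cone}(i), $\varphi(sv_z,-su)=\varphi(0,-su)$ for $s\ge0$. Comparing
distances to $\varphi(0,0)$ gives $u=1$. Hence
\[
d(F(w+\epsilon sv_z),\gamma_{o,z}(\epsilon s))=o(\epsilon),
\qquad z\in D,\quad s\ge0,
\]
and the assertion follows from the definition of $N$.
\end{proof}

\begin{lemma}\label{lem:angle}
Suppose that $M$ has property {\rm(ET)}. Let $\gamma:[0,L]\to
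M\setminus\{z\}$ be a unit speed geodesic and $\rho(t)=d(z,\gamma(t))$.
\begin{itemize}
\item[\rm(i)] For almost every $t$, locally uniformly in $v\in\R$ and
$u\ge0$,
\begin{equation}\label{eq:angle}
\lim_{\epsilon\downarrow0}
\frac{d(\gamma(t+\epsilon v),\gamma_{\gamma(t),z}(\epsilon u))}{\epsilon}
=\sqrt{v^2+2\rho'(t)uv+u^2}.
\end{equation}
\item[\rm(ii)] If $r$ is Lipschitz on $[a,b]\subseteq[0,L]$ and $0<r\le\rho$,
then
\[
d\bigl(R^z_{r(a)}\gamma(a),R^z_{r(b)}\gamma(b)\bigr)
\le\int_a^b\sqrt{1-\rho'(t)^2+r'(t)^2}\,dt .
\]
\item[\rm(iii)] The function $\rho$ is convex.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:cone}(ii) to $F=\gamma$. By \eqref{eq:bdry} we get
$J_t(1)^2=1-\rho'(t)^2$ and \eqref{eq:angle}. The convergence is locally
uniform because the functions involved are uniformly Lipschitz.

By Fubini's theorem, for almost every small $\eta>0$ inequality
\eqref{eq:mdPhi} holds at almost every point of the graph of $r-\eta$.
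Integrating along this graph and letting $\eta\to0$ gives (ii).

Finally, take $r=\rho-\epsilon\psi$ in (ii), where $\psi\ge0$ is smooth with
compact support in $(0,L)$. This gives
$L\le\int_0^L(1-2\epsilon\rho'\psi'+\epsilon^2\psi'^2)^{1/2}$ for small
$\epsilon>0$. Hence $\int\rho'\psi'\le0$, which proves (iii).
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For a uniformly convex space $M$ with the Fej\'er property, the following
are equivalent:
\begin{itemize}
\item[\rm(i)] $M$ is commutative;
\item[\rm(ii)] no tangent space of $M$ contains an isometric copy of a
non-Euclidean Radon plane;
\item[\rm(iii)] $M$ has property {\rm(ET)}.
\end{itemize}
These conditions hold if $M$ is nowhere planar. Consequently, a nowhere
planar uniformly convex space has the Fej\'er property if and only if it is
commutative.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:ultra} and \ref{lem:norm} show that (ii) implies (iii). A
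nowhere planar space satisfies (iii) by Lemma \ref{lem:planar}.

(iii)$\Rightarrow$(i).\enspace Let $y,z\ne x$, $x_t=\gamma_{x,y}(t)$ and
$\rho(t)=d(z,x_t)$. Take a small $t>0$ at which \eqref{eq:angle} holds, and
put $w_\epsilon=\gamma_{x_t,z}(\epsilon)$. For $v>0$ and small $\epsilon$,
the triangle inequality gives
\[
\epsilon v-d(w_\epsilon,x_{t-\epsilon v})
\le d(w_\epsilon,y)-d(x_t,y)
\le d(w_\epsilon,x_{t+\epsilon v})-\epsilon v .
\]
Divide by $\epsilon$, let $\epsilon\to0$, and then let $v\to\infty$. By
\eqref{eq:angle} both outer terms tend to $\rho'(t)$. Since $\rho$ is convex,
\[
c_{x_t}(z,y)=-\rho'(t)\le c_x(y,z).
\]
By \eqref{eq:c}, $c_x(z,y)$ is lower semicontinuous in $x$. Letting $t\to0$
gives $c_x(z,y)\le c_x(y,z)$. Exchanging $y$ and $z$ gives equality.

(i)$\Rightarrow$(ii).\enspace Let $(\R^2,N)$ lie in a tangent space, and let
$y,z\neq0$ be points of differentiability of $N$. Represent $y$ and $\pm z$
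by sequences $(y_n)$ and $(z_n^\pm)$. The midpoints $x_n$ of
$[z_n^-,z_n^+]$ represent $0$. By (i) and (U1),
\[
c_{x_n}(y_n,z_n^+)+c_{x_n}(z_n^-,y_n)
=c_{x_n}(z_n^+,y_n)+c_{x_n}(z_n^-,y_n)\le0 .
\]
Using the supremum in \eqref{eq:c}, we can pass to the limit and get
$c_0(y,z)+c_0(-z,y)\le0$. With $g=\nabla(N^2/2)$, this reads
$\langle g(z),y\rangle\le\langle g(y),z\rangle$. By symmetry, equality
holds. Letting $y$ run through a basis shows that $g$ is linear on the dense
set where it is defined. Hence $N(z)^2=\langle g(z),z\rangle$ is a quadratic
form.
\end{proof}

\begin{corollary}\label{cor:jensen}
Let $M$ be a nowhere planar uniformly convex space with the Fej\'er property.
\begin{itemize}
\item[\rm(i)] If $M'$ is another such space, or $M'=\R$, then the
$\ell^2$-product $M\times M'$ satisfies \eqref{eq:F} for all segments.
\item[\rm(ii)] Let $M$ be complete, let $\mu$ be a Borel probability measure
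with finite second moment, and let $b$ minimize $\int d(\cdot,x)^2d\mu(x)$.
Then $f(b)\le\int f\,d\mu$ for every $\mu$-integrable, lower semicontinuous
convex function $f:M\to\R$.
\end{itemize}
\end{corollary}
\begin{proof}
Put $\langle y,z\rangle_x=d(x,y)d(x,z)c_x(y,z)$, with value $0$ if
$x\in\{y,z\}$. This is minus the initial derivative of $\frac12d(\cdot,z)^2$
along $[x,y]$ parametrized by $[0,1]$. It is symmetric in $y,z$ by Theorem
\ref{thm:main}, and $d(\cdot,z)^2$ is convex by Lemma \ref{lem:angle}(iii).
Both properties pass to $\ell^2$-products by addition, and together they
imply \eqref{eq:F}. This proves (i).

For (ii), replace $f$ by $\max\{f,-n\}$ to reduce to the case where $f$ is
bounded below. In a complete uniformly convex space, decreasing sequences of
nonempty bounded closed convex sets have nonempty intersection
\cite[Lemma 2.2]{GKM}. So $f+\frac\lambda2d(b,\cdot)^2$ has a minimizer
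$y=y_\lambda$ for each $\lambda>0$, and $y_\lambda\to b$ as
$\lambda\to\infty$. Differentiating along $[y,x]$ gives
\[
f(y)-f(x)\le-\lambda\langle x,b\rangle_y=-\lambda\langle b,x\rangle_y
\le\tfrac\lambda2\bigl(d(b,x)^2-d(y,x)^2\bigr).
\]
Integration in $x$ yields $f(y_\lambda)\le\int f\,d\mu$. Now let
$\lambda\to\infty$.
\end{proof}

\begin{remark}
In the notation of \cite{Kel}, Corollary \ref{cor:jensen}(i) says that
$(SO)$ implies $(SO^*)$ for nowhere planar uniformly convex spaces. For
these spaces Jensen's inequality thus holds under symmetric orthogonality
alone, as asserted in \cite{Kuw}.
\end{remark}

\section{Projections and $\CAT(\kappa)$ Spaces}

Let $\kappa\ge0$. If $\kappa>0$, we assume that $\diam(M)<D_\kappa/2$. We
consider the condition
\begin{equation}\label{eq:lip}
\limsup_{y\to x}\frac{d(P_Cx,P_Cy)}{d(x,y)}
\le\frac1{\cos(\sqrt\kappa\,d(x,C))}
\end{equation}
for all segments $C$ and all $x\in M$. It implies that $d(P_Cx,P_Cy)/d(x,y)$
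is at most the maximum of the right side over $[x,y]$. For $\kappa=0$ it
therefore says that projections onto segments are nonexpansive.

After rescaling we take $\kappa\in\{0,1\}$. We write $\sn t=t$, $\cs t=1$ if
$\kappa=0$, and $\sn t=\sin t$, $\cs t=\cos t$ if $\kappa=1$. For
$a,b\ge0$, both less than $\pi/2$ if $\kappa=1$, let $a\oplus b$ be the
hypotenuse of the right triangle with legs $a,b$ in the model plane
$M_\kappa^2$. It is strictly increasing in each variable.

\begin{lemma}\label{lem:pyth}
Let $M$ be uniformly convex and commutative, and suppose that \eqref{eq:lip}
holds. Then, for every segment $C$,
\begin{equation}\label{eq:pyth}
d(x,P_Cx)\oplus d(P_Cx,z)\le d(x,z),\qquad x\in M,\quad z\in C .
\end{equation}
\end{lemma}
\begin{proof}
Put $\sigma=\gamma_{z,x}$, $q(t)=P_C\sigma(t)$ and $h(t)=d(\sigma(t),C)$. Let
$a(t)$ be the arclength coordinate of $q(t)$ on $C$. We claim that
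\begin{equation}\label{eq:speed}
h'^2+\cs(h)^2a'^2\le1\quad\text{almost everywhere.}
\end{equation}
The metric of $M_\kappa^2$ in Fermi coordinates is $dh^2+\cs(h)^2da^2$, so
\eqref{eq:pyth} follows by integration.

Where $h'=0$, the claim is \eqref{eq:lip}. Suppose that $h'(t)\neq0$, so
that $h(t)>0$. The map $\Psi(t,u)=\gamma_{\sigma(t),q(t)}(uh(t))$,
$0\le u\le1$, is Lipschitz. By Theorem \ref{thm:main}, for almost every $t$
there is $u\in(0,1)$ at which $N=\md\Psi(t,u)$ exists and is Euclidean. Note
that $N(0,1)=h(t)$.

Let $t'=t\pm\epsilon$ and $K>0$. Join $\sigma(t')$ to $q(t)$ through
$\Psi(t',u)$ and $\Psi(t,u+K\epsilon)$, and join $\sigma(t)$ to $q(t')$
through $\Psi(t,u)$ and $\Psi(t',u+K\epsilon)$. Adding the lengths, we get
\begin{multline*}
d(\sigma(t'),q(t))+d(\sigma(t),q(t'))\\
\le h(t)+h(t')+\epsilon\bigl(N(1,K)+N(-1,K)-2N(0,K)\bigr)+o(\epsilon).
\end{multline*}
The coefficient of $\epsilon$ tends to $0$ as $K\to\infty$, because $N$ is
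Euclidean. The two terms on the left are at least $h(t')$ and $h(t)$,
respectively. Hence $\rho=d(q(t),\sigma(\cdot))$ is differentiable at $t$,
with $\rho'(t)=h'(t)$.

Reversing $\sigma$ if necessary, assume that $h'(t)<0$. Since $\rho$ is
convex, it decreases near $t$, and $\rho'(s)\to h'(t)$ as $s\to t$. Apply
Lemma \ref{lem:angle}(ii) on $[t,t+\epsilon]$, with centre $q(t)$ and
constant $r=\rho(t+\epsilon)$. We obtain $y\in[\sigma(t),q(t)]$ with
\[
d(y,\sigma(t+\epsilon))\le\epsilon\sqrt{1-h'(t)^2}+o(\epsilon).
\]
As $P_Cy=q(t)$, condition \eqref{eq:lip} gives
$\cs(h(t))|a'(t)|\le\sqrt{1-h'(t)^2}$, which is \eqref{eq:speed}.
\end{proof}

The next lemma runs the alternating projection method between two sides of a
triangle. We write $\widetilde\angle_x(y,z)$ for the comparison angle at $x$
in $M_\kappa^2$.

\begin{lemma}\label{lem:zigzag}
Let $M$ be uniformly convex and satisfy \eqref{eq:pyth}. Suppose that
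$0\le\alpha<\pi/2$, that $y,z\neq x$, and that
\[
\lim_{\epsilon\downarrow0}
\frac{d(\gamma_{x,y}(\epsilon v),\gamma_{x,z}(\epsilon u))}{\epsilon}
=\sqrt{u^2+v^2-2uv\cos\alpha}
\]
locally uniformly in $u,v\ge0$. Then $\widetilde\angle_x(y,z)\ge\alpha$.
\end{lemma}
\begin{proof}
Suppose that $\theta_0=\widetilde\angle_x(y,z)<\alpha$. Name the two points
$y_0,y_1$ so that $d(x,y_1)\le d(x,y_0)$, and put
\[
y_{n+1}=P_{[x,y_{n-1}]}(y_n),\qquad s_n=d(x,y_n),\qquad h_n=d(y_n,y_{n+1}).
\]
By \eqref{eq:pyth}, for $n\ge1$,
\begin{equation}\label{eq:two}
h_n\oplus s_{n+1}\le s_n,\qquad h_n\oplus(s_{n-1}-s_{n+1})\le h_{n-1}.
\end{equation}
In particular $(s_n)$ is nonincreasing. We show by induction that the angles
$\theta_n=\widetilde\angle_x(y_n,y_{n+1})$ are defined and nonincreasing.

Consider a comparison triangle for $x,y_{n-1},y_n$. Since
$\theta_{n-1}<\pi/2$ and $s_n\le s_{n-1}$, the foot of the altitude from
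$\bar y_n$ lies on the opposite side. Let $\bar h$ be the length of this
altitude and $\bar s$ the distance from its foot to $\bar x$. Then
\[
\bar h\oplus\bar s=s_n,\qquad \bar h\oplus(s_{n-1}-\bar s)=h_{n-1}.
\]
Whether $s_{n+1}\ge\bar s$ or $s_{n+1}\le\bar s$, one of the inequalities
\eqref{eq:two} gives $h_n\le\bar h$. Therefore
\[
\sn h_n\le\sn s_n\,\sin\theta_{n-1}.
\]
By concavity of $\sn$ we get $h_n\le s_n\sin\theta_0$. Hence
$s_{n+1}\ge(1-\sin\theta_0)s_n>0$, and $\theta_n$ is acute because
$h_n<s_n$. The law of sines gives $\sn s_n\sin\theta_n\le\sn h_n$, so
$\theta_n\le\theta_{n-1}$.

If $s_n\to0$, then $\theta_n\to\alpha$, since the ratios $s_{n+1}/s_n$ stay
in a compact subset of $(0,1]$. This contradicts $\theta_n\le\theta_0<\alpha$.
If $s_n\to s>0$, then $h_n\to0$ by \eqref{eq:two}, so
$\gamma_{x,y}(s)=\gamma_{x,z}(s)$. The two geodesics then agree on $[0,s]$
and $\alpha=0$, again a contradiction.
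\end{proof}

\begin{theorem}\label{thm:cat}
Let $M$ be a uniformly convex space with the Fej\'er property which is
nowhere planar or, more generally, satisfies the conditions of Theorem
\ref{thm:main}. Let $\kappa\ge0$, with $\diam(M)<D_\kappa/2$ if $\kappa>0$.
Then $M$ is $\CAT(\kappa)$ if and only if \eqref{eq:lip} holds.
\end{theorem}
\begin{proof}
Assume \eqref{eq:lip}. Let $\gamma:[0,L]\to M$ be a unit speed geodesic,
$z\in M$ and $\rho=d(z,\gamma(\cdot))$. By \cite[Proposition II.1.7]{BH} it
suffices to show that $\rho$ is at most the corresponding function of a
comparison triangle. We may assume that $z$ is not on $\gamma$. Put
\[
\tau=t,\quad G(\tau)=\rho(t)^2-t^2\qquad(\kappa=0),
\]
\[
\tau=\tan t,\quad G(\tau)=-\frac{\cos\rho(t)}{\cos t}\qquad(\kappa=1).
\]
In $M^2_\kappa$ the function $G$ is affine, so it is enough to prove that
$G$ is convex.

Let $t_0$ be the minimum point of the convex function $\rho$. For almost
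every $t<t_0$, Lemmas \ref{lem:angle}(i), \ref{lem:pyth} and
\ref{lem:zigzag} give
\[
\widetilde\angle_{\gamma(t)}(\gamma(t'),z)\ge\arccos(-\rho'(t)),
\qquad t'>t .
\]
By the law of cosines, this says that
$G(\tau')\ge G(\tau)+G'(\tau)(\tau'-\tau)$ for $\tau'>\tau$. Hence the slope
$(G(\tau')-G(\tau))/(\tau'-\tau)$ has a nonnegative derivative in $\tau$
almost everywhere, and $G$ is convex on the interval corresponding to
$[0,t_0]$. The same argument with $t'<t$ applies to $[t_0,L]$. At the common
endpoint the left derivative of $G$ is at most the right derivative, since
this holds for $\rho$. Thus $G$ is convex.

Conversely, projections onto complete convex sets in a $\CAT(0)$ space are
nonexpansive \cite[Proposition II.2.4]{BH}, which settles $\kappa=0$. If $M$
is $\CAT(1)$, its Euclidean cone is $\CAT(0)$ \cite[Theorem II.3.14]{BH}. The
projection onto the flat sector over $C$ sends $(x,1)$ to
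$(P_Cx,\cos d(x,C))$. Its nonexpansiveness gives
\[
\cos d(x,C)\,\cos d(y,C)\,\sin^2\frac{d(P_Cx,P_Cy)}2\le\sin^2\frac{d(x,y)}2,
\]
and \eqref{eq:lip} follows.
\end{proof}

\begin{corollary}\label{cor:kakutani}
A nowhere planar uniformly convex space is $\CAT(0)$ if and only if its
projections onto segments are nonexpansive.
\end{corollary}

\begin{remark}
In contrast to \cite[Theorem 19]{Kel}, Corollary \ref{cor:kakutani} assumes
neither Busemann convexity nor any property of $M\times\R$. Pythagorean
inequalities such as \eqref{eq:pyth} were used as curvature tests by Su, Sun
and Wang \cite{SSW}, for spaces already known to be Alexandrov spaces.
\end{remark}

A geodesic space is a \emph{Busemann space} if the distance between any two
constant speed geodesics is a convex function of the parameter. For these
spaces uniform convexity can be dropped. This gives an answer to
\cite[Problem 2.2]{Bac} of the same form as the linear one.

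\begin{theorem}\label{thm:busemann}
Let $M$ be a nowhere planar Busemann space. If the metric projections onto
closed balls are single-valued and nonexpansive, then $M$ is $\CAT(0)$.
\end{theorem}
\begin{proof}
The projections in question are the radial retractions, so the conclusion of
Lemma \ref{lem:radial} holds.

\emph{Step 1. A norm $N$ on $\R^3$ which is the metric differential of a
map to $M$ is Euclidean.} Regard $(\R^3,N)$ as a subset of a tangent space.
Let $N(y)\le1\le N(x)$ and $\lambda=1/N(x)$. Let $x^*$ be the point at
distance $1$ from $0$ on a limit geodesic from $0$ to $x$. Then
$d(x^*,y)\le N(x-y)$. Let $u$ be a unit vector at which $N$ is
differentiable. Distance functions are convex along limit geodesics, so
\[
d(x^*,y)\ge N(Tu-y)-(1-\lambda)T-\lambda N(Tu-x),\qquad T>0.
\]
As $T\to\infty$, the right side tends to $DN(u)(\lambda x-y)$. Taking the
supremum over $u$ gives $N(\lambda x-y)\le N(x-y)$. By homogeneity, the
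radial retraction of $N$ is then nonexpansive, and Proposition
\ref{prop:linear}(i) applies.

\emph{Step 2. Lemma \ref{lem:cone} holds for $M$.} The proofs of part (i) and
of $(*)$ used only Lemma \ref{lem:radial}. In both cases of part (ii), for
almost every $w$ and almost every $r$ close to $\rho(w)$, the differential
$\md\Phi(w,r)$ is Euclidean, by (ET) or by Step 1. It therefore has the form
$(J_{w,r}(v)^2+s^2)^{1/2}$, where $J_{w,r}$ is Euclidean and increases to
$J_w$ as $r\uparrow\rho(w)$. In particular, $J_w$ is Euclidean.

For points of $\Omega$ and $0<\lambda<1$, Busemann convexity gives
\[
d(\Phi(w,\lambda r),\Phi(w',\lambda r'))\le\lambda\,d(\Phi(w,r),\Phi(w',r')).
\]
This shows first that $\md\Phi(w,r)\le E_w$ for almost all $r<\rho(w)$. Apply
$(*)$ with $N_w=E_w$ at the points $w$ covered by (ii), and with
$N_w(v,s)=J_w(v)+|s|$ elsewhere. We obtain the upper bound in (ii). It shows
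secondly that, for almost every $\lambda$ close to $1$,
\[
d(\varphi(v,s),\varphi(v',s'))
\ge\lambda^{-1}\md\Phi(w,\lambda\rho(w))\bigl(v-v',\lambda(s-s')\bigr).
\]
Letting $\lambda\to1$ gives the lower bound.

\emph{Step 3.} Lemmas \ref{lem:planar} and \ref{lem:angle}(i) depend only on
Lemma \ref{lem:cone}. Hence $M$ has property (ET), and \eqref{eq:angle}
holds for almost every $t$. Taking $u=\rho(t)$ there and using Busemann
convexity, we get
\[
\rho(t+v)^2\ge\rho(t)^2+2\rho(t)\rho'(t)v+v^2
\]
whenever $t+v\in[0,L]$. So $\rho(t)^2-t^2$ is convex, and $M$ is $\CAT(0)$.
\end{proof}

We do not know whether Corollary \ref{cor:kakutani} remains true for
uniquely geodesic spaces with no convexity assumption. We close with two
examples on the role of dimension.

\begin{example}
(i)\enspace Let $1<q<\infty$, $q\ne2$ and $1/q+1/q'=1$. Give $\R^2$ the
$\ell^q$-norm on the first and third quadrants and the $\ell^{q'}$-norm on
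the other two. This is a classical strictly convex Radon plane (see
\cite{MS}). It is uniformly convex and its projections are nonexpansive
\cite{Phe}, but it is neither commutative nor $\CAT(0)$. So the words
``nowhere planar'' cannot be deleted from the last assertion of Theorem
\ref{thm:main}, from Corollary \ref{cor:kakutani} or from Theorem
\ref{thm:busemann}.

(ii)\enspace Let $M$ be a manifold of dimension at least three with a
reversible Finsler metric which is merely continuous. Suppose that its
distance is uniformly convex and has the Fej\'er property. The tangent
spaces are normed spaces, so they are Euclidean by Lemma \ref{lem:norm} and
Proposition \ref{prop:linear}. Thus $M$ is commutative and Theorem
\ref{thm:cat} applies, although no geodesic equation or curvature tensor is
available.
\end{example}

\end{document}
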